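\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Scenario selection for multistage stochastic programs]{Scenario selection for multistage
stochastic programs: about $\sqrt n$ subproblems per scenario on trees with a wide last stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider convex multistage stochastic programs with Lipschitz recourse and $n$ state variables,
on a finite tree with $N$ scenarios and $m$ non-leaf nodes. We give a randomized decomposition
method that reaches relative accuracy $\varepsilon$ after
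$\tilde O(N\sqrt n\log(1/\varepsilon))+m\,\mathrm{poly}(n,\log(N/\varepsilon))$ subproblem solves,
for any number of stages. The best published bound known to us is
$\tilde O(Nn\log(1/\varepsilon))$. The first term dominates when the last stage has polynomially
many realizations per node. We show that this term is optimal up to logarithmic factors for
accuracies between an inverse polynomial and about $e^{-\sqrt n}$. When $\varepsilon$ is
polynomially small in $Nn$, the lower bound also holds for linear programs with stagewise
independent data, where cuts can be shared between nodes.
\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Stochastic programming; Multicut decomposition; Cut selection; Oracle
complexity; Entropic barrier.

\noindent\textbf{AMS subject classifications:} 90C15, 90C25, 90C60.

\section{Introduction}

Decomposition methods for stochastic programs solve one subproblem for each cut of each
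realization. This is so for nested decomposition (Birge 1985), for its multicut version (Birge and
Louveaux 1988), and for Stochastic Dual Dynamic Programming, or SDDP (Pereira and Pinto 1991).
Multicut methods were combined with cut selection in (Guigues and Bandarra 2017), where finite
convergence is proved. In the portfolio experiments of that paper, the most economical rule kept
on average fewer than $5\%$ of the cuts. The discarded cuts nevertheless had to be computed. This
suggests making the selection before the subproblems are solved, and asking how many subproblems
per scenario a decomposition method really needs.

We study this question at high accuracy, meaning that the effort should be polylogarithmic in
$1/\varepsilon$. The complexity results for SDDP in (Lan 2022, Zhang and Sun 2022, Lecl\`ere 2026)
concern a different regime, in which the tree is not enumerated. Let $n$ be the number of state
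variables, $T$ the number of stages, and $N$ the number of scenarios. Nesting an optimal cutting
plane method costs about $(n\log(1/\varepsilon))^{T-1}$ subproblems per scenario. The method of
(Dong et al.\ 2022) for decomposable convex functions, refined in (Ghadiri et al.\ 2024), needs
$\tilde O(n\log(1/\varepsilon))$ oracle calls per node, where $\tilde O$ hides logarithmic factors.
This is the best published bound that we know. It is optimal for sums of functions of disjoint
variables. In a scenario tree, however, all the children of a node depend on the same variables.

Our main result, Theorem \ref{upper}, replaces $n$ by $\sqrt n$ for every scenario, at a price
polynomial in $n$ for every non-leaf node. For convex Lipschitz recourse functions on any finite
tree with $m$ non-leaf nodes, a randomized method finds an $\varepsilon$-optimal policy with
\[
\tilde O\big(N\sqrt n\,\log(1/\varepsilon)\big)+m\,\mathrm{poly}\big(n,\log(N/\varepsilon)\big)
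\]
subproblem solves. Here $\varepsilon$ is relative to the total cost scale. The number of stages
affects the cost per node only through this scale and the logarithm of the size of the tree. The
bound improves on earlier ones when $N/m$ exceeds the polynomial, whose degree we have not tried to
reduce. Theorem \ref{lower} shows that the first term is optimal up to logarithmic factors, for
accuracies between an inverse polynomial and about $e^{-\sqrt n}$. When $\varepsilon$ is
polynomially small in $Nn$, this remains true under stagewise independence.

The main difficulty is the coupling between nodes. A square root saving at each level of a nested
scheme would still give $n^{(T-1)/2}$. A short-step barrier method for the whole tree would make
$\sqrt{mn}$ sweeps. We multiply the barrier parameter by $1+1/\sqrt n$, however large $m$ is.
Some nodes may then have to move far, and to do so one after another. We pay for these moves with
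two proximal terms per node. A node is revisited only when one of its terms has become large, and
resetting that term decreases a global potential. Nodes that do not move cost nothing.

Several ingredients come from earlier work. The smoothing is that of the entropic barrier (Bubeck
and Eldan 2019), and the schedule is that of simulated annealing (Kalai and Vempala 2006, Abernethy
and Hazan 2016). Path following with a nonsmooth objective appears in (Tran-Dinh et al.\ 2014),
proximal master problems in (Ruszczy\'nski 1986), and lazy block updates in (Lee et al.\ 2019). Our
selection rule combines a uniform pilot sample as in (Clarkson 1995), sensitivity sampling (Langberg
and Schulman 2010), and control variates (Johnson and Zhang 2013). Using one pass over the data to
optimize over a whole ball is an idea of (Carmon et al.\ 2021). The lower bound hides a tridiagonal
chain (Nesterov 2004, Woodworth and Srebro 2016) behind a variant of the wall function of (Bubeck
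et al.\ 2019).

Section \ref{sec:pb} gives the model and Section \ref{sec:algo} the algorithm. The upper bound is
proved in Section \ref{sec:conv} and the lower bound in Section \ref{sec:low}.

\section{Problem formulation and assumptions}\label{sec:pb}

We write $|\cdot|$ for the Euclidean norm, $B(a,r)$ for its balls, and $\|x\|_A^2=x^\top Ax$. We
consider the problem
\begin{equation}\label{pb}
F^*=\min_{y=(y_1,\dots,y_m)\in\cY}F(y),\qquad
F(y)=f_0(y)+\sum_{b=1}^m\sum_{j=1}^{M_b}f_{bj}(y_b),
\end{equation}
with $y_b\in\R^n$, $M_b\ge1$, and $N=\sum_bM_b$. We call $b$ a \emph{block} and $(b,j)$ a
\emph{scenario}. Two assumptions are used.
\begin{itemize}
\item[(H1)] We know compact convex sets $X_b\subset\R^n$ and $\cY\subset X_1\times\dots\times X_m$, a
convex lower semicontinuous function $f_0:\cY\to[0,1]$, and a point $y^0\in\cY$ with
$B(y_b^0,r)\subset X_b\subset B(y_b^0,1)$ for all $b$.
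\item[(H2)] Each $f_{bj}$ is convex on $X_b$. A \emph{call} at $(b,j,x)$, with $x\in X_b$, returns
$f_{bj}(x)$ and a subgradient $g_{bj}(x)$. We have $|g_{bj}(x)|\le L_{bj}$ and
$\sum_{b,j}L_{bj}\le1$.
\end{itemize}
The constants $1$ in these assumptions fix the scale of the states and of the costs. A point
$y\in\cY$ is $\varepsilon$-optimal if $F(y)\le F^*+\varepsilon$.

\begin{example}[Linear programs]
Give each node $v$ of a $T$-stage tree a probability $p_v$, a state $x_v\in\R^n$, and local variables
$z_v$. Let $v^-$ be its parent, and consider
\[
\min\ \sum_vp_v\,c_v^\top(x_v,z_v)\quad\text{subject to}\quad W_v(x_v,z_v)+B_vx_{v^-}\ge d_v
\quad\text{for all }v .
\]
The blocks are the nodes of stage $T-1$, and $y_b$ is the state at node $b$. The function $f_{bj}$ is
the optimal value of the subproblem at the $j$-th child of $b$, multiplied by the probability of that
child. A call solves this subproblem and returns its cut. The set $\cY$ consists of the reachable
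$y$, and $f_0(y)$ is the least expected cost of reaching $y$. If the feasible set of the first $T-1$
stages is nonempty and bounded, and the last stage has finite complete recourse, then (H1) and (H2)
hold with $r=1$ after scaling.
\end{example}

\begin{example}[Oracles at all nodes]
Suppose that each non-leaf node $v$ also has a convex Lipschitz cost, depending on $(x_{v^-},x_v)$
and known only through calls. Make this cost a block with $M_b=1$ in dimension $2n$, pad the other
blocks to that dimension, and let $\cY$ require that all copies of a state agree. Then $m$ is at most
twice the number of non-leaf nodes, $N$ is the number of nodes, and our bounds count the calls made
at all stages.
\end{example}

Throughout, $0<\varepsilon\le1/2$ and
\[
\cL=2+\log\frac{Nn}{r\varepsilon}.
\]
The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants. We write
$\mathrm{poly}$ for a quantity bounded by $(n\cL)^{O(1)}$. We also fix
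\[
\rho=10^{-3},\qquad \eta=\rho^2/100,\qquad \sigma=1+1/\sqrt n .
\]

\section{Algorithms}\label{sec:algo}

\subsection{Entropic smoothing}

Let $X\subset\R^n$ be a convex body contained in a unit ball, and let $V$ be convex and
$R$-Lipschitz on $X$, with $R\ge2$. Normalize Lebesgue measure so that the unit ball has volume one,
and let $h$ denote differential entropy for this measure. Put
\[
\Lambda(\nu)=\log\int_Xe^{\ip\nu x-V(x)}dx,\qquad
\mu_\nu(dx)=e^{\ip\nu x-V(x)-\Lambda(\nu)}\mathbf 1_X(x)\,dx .
\]
The law $\mu_\nu$ is log-concave, with mean $\nabla\Lambda(\nu)$ and covariance
$\nabla^2\Lambda(\nu)$. The \emph{smoothing} $\psi^V$ is the Fenchel conjugate of $\Lambda$. Its
domain is the interior of $X$, and it tends to $+\infty$ at the boundary. By the Gibbs variational
principle,
\begin{equation}\label{gibbs}
\psi^V(x)=\min\{\E_\mu V-h(\mu):\ \mu\text{ is a law on }X\text{ with mean }x\}.
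\end{equation}
The minimum is attained at $\mu_\nu$ with $\nu=\nabla\psi^V(x)$, whose covariance is
$\nabla^2\psi^V(x)^{-1}$. We use four published facts.
\begin{itemize}
\item[(F1)] The functions $\Lambda$ and $\psi^V$ are self-concordant. Indeed,
$\E Z^3\le2(\E Z^2)^{3/2}$ for every centered log-concave real variable $Z$ (Bubeck and Eldan 2019),
and conjugation preserves self-concordance (Nesterov and Nemirovski 1994). For a self-concordant
$\phi$ and $t=\|x'-x\|_{\nabla^2\phi(x)}$, one has
$\ip{\nabla\phi(x')-\nabla\phi(x)}{x'-x}\ge t^2/(1+t)$. If $t<1$, then $x'$ is in the domain and
(Nesterov 2004, Section 4.1)
\[
(1-t)^2\nabla^2\phi(x)\preceq\nabla^2\phi(x')\preceq\frac{\nabla^2\phi(x)}{(1-t)^2},\qquad
\|\nabla\phi(x')-\nabla\phi(x)\|_{\nabla^2\phi(x)^{-1}}\le\frac t{1-t}.
\]
\item[(F2)] Let $Y$ be log-concave with mean $z$ and covariance $\Sigma$. A closed halfspace
containing a point $x$ has probability at least $1/e-\|x-z\|_{\Sigma^{-1}}$. Moreover,
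$\mathbb P(\|Y-z\|_{\Sigma^{-1}}>t\sqrt n)\le e^{1-t}$ (Lov\'asz and Vempala 2007, Section 5).
\item[(F3)] If $Y$ has a log-concave density proportional to $e^{-V}$ on a convex subset of $\R^n$,
then $\operatorname{Var}V(Y)\le n$ (Fradelizi et al.\ 2016).
\item[(F4)] Given a ball of radius $1/R$ inside $X$, one can sample $\mu_\nu$ within total variation
$\delta$. The number of evaluations of $V$, membership tests for $X$, and arithmetic operations is
polynomial in $n$, $\log(R+|\nu|)$, and $\log(1/\delta)$ (Lov\'asz and Vempala 2006; see also Kook and
Vempala 2024).
\end{itemize}
We treat these samples as exact and include the total variation errors in the failure probabilities.

Given $a$ with $B(a,1/R)\subset X$, the procedure $\mathtt{Local}(V,X,a)$ estimates the gradient and
the Hessian of $\psi^V$ at $a$. Let $\zeta$ be a sufficiently small absolute constant, and let
$R_0=1+2R(2+n\log(2R))$. Run the ellipsoid method on the ball $|\nu|\le R_0$. At a center $\nu$ lying
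in this ball, sample $\mu_\nu$ and compute the empirical mean $\hat z$ and covariance $\hat\Sigma$. If
$\|\hat z-a\|_{\hat\Sigma^{-1}}\le\zeta$, return $(\nu,A)$ with $A=\hat\Sigma^{-1}$. Otherwise keep the
halfspace $\{\nu':\ip{\hat z-a}{\nu'-\nu}\le0\}$.

\subsection{Decomposition with scenario selection}

In each block we draw once and for all a \emph{pilot set} $S_b$, which contains each index $j$
independently with probability $p$. Put
\[
G_b=\sum_{j\in S_b}f_{bj},\qquad H_b=\sum_{j\notin S_b}f_{bj},\qquad
\omega_b=\frac{M_b}{2N}+\frac1{2m},\qquad \cY'=y^0+\Big(1-\frac\varepsilon6\Big)(\cY-y^0).
\]
Note that $\sum_b\omega_b=1$. For $\theta\ge0$, let $\tau_b=\theta/\omega_b$ and
\begin{equation}\label{Psi}
U_b=\tau_bH_b+\psi^{\tau_bG_b},\qquad \Psi_\theta(y)=\theta f_0(y)+\sum_b\omega_bU_b(y_b).
\end{equation}
Only the pilot scenarios are smoothed in \eqref{Psi}. The algorithm approximately minimizes
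$\Psi_\theta$ over $\cY'$ for increasing values of $\theta$. It updates a block in two ways, which we
describe with the index $b$ omitted.

\medskip\noindent\textbf{Major update at $a$.} Compute $(\nu,A)=\mathtt{Local}(\tau G,X,a)$, and let
$E=\{x:\|x-a\|_A\le1/10\}$. For every $j\notin S$, compute the cut at $a$. Its scaled error is
\[
D_j(x)=\tau\big[f_j(x)-f_j(a)-\ip{g_j(a)}{x-a}\big]\ge0 .
\]
Draw $I$ independent trial points $Y_1,\dots,Y_I$ from $\mu_\nu$, and compute
\[
s_j=\frac1M+\max_{i\le I}D_j(Y_i),\qquad \bar s=1+\sum_{j\notin S}\min(1,s_j),\qquad
\kappa=Cn\cL\bar s .
\]
Select each $j\notin S$ independently with probability $\pi_j=\min(1,\kappa s_j)$, and let $J$ be the
selected set. Define on $E$ the convex function
\begin{equation}\label{u}
u(x)=\Big\langle\nu+\tau\sum_{j\notin S}g_j(a),\,x-a\Big\rangle
+\sum_{j\in J}\frac{D_j(x)}{\pi_j}+2\|x-a\|_A^2 .
\end{equation}
The cuts of the unselected scenarios have been merged into one. We have $u(a)=0$, and an evaluation
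of $u$ takes $|J|$ calls. Let $\chi$ be the smoothing of $u/w$ on $E$, formed in coordinates in which
$E$ is the unit ball, where $w>0$ is a small parameter. Finish with a minor update at $a$. When
$\theta=0$, we take $J=\emptyset$ and no call is needed.

\medskip\noindent\textbf{Minor update at $a'$.} Compute $\mathtt{Local}(u/w,E,a')$, and let
$(\nu',A')$ be the result in the original coordinates. Put
\[
E'=\{x:\|x-a'\|_{A'}\le1/10\},\qquad q(x)=\ip{\nu'}{x-a'}+2\|x-a'\|_{A'}^2 .
\]

\medskip
The algorithm is as follows.

\medskip\noindent\textbf{Step 1: Initialization.} Draw the pilot sets. Set $y=y^0$ and $\theta=0$.

\smallskip\noindent\textbf{Step 2: Start of a phase.} Make a major update of every block $b$ at $y_b$.

\smallskip\noindent\textbf{Step 3: Master problem.} Replace $y$ by an optimal solution of
\begin{equation}\label{master}
\min\Big\{\theta f_0(y)+w\sum_b\omega_bq_b(y_b):\ y\in\cY',\ y_b\in E_b'\text{ for all }b\Big\}.
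\end{equation}

\smallskip\noindent\textbf{Step 4: Selective updates.} For each block with
$\|y_b-a_b'\|_{A_b'}\ge\rho$, make a major update at $y_b$ if $\|y_b-a_b\|_{A_b}\ge\rho$, and a minor
update at $y_b$ otherwise. If some block was updated, go to Step 3.

\smallskip\noindent\textbf{Step 5: End of a phase.} If $\theta\ge\bar\theta$, return $y$. Otherwise
replace $\theta$ by $\theta^+=\max(1,\sigma\theta)$ and go to Step 2.

\medskip\noindent\textbf{Parameters.} They are chosen in the following order, each constant $C$ being
large enough in terms of the earlier ones.

Let $\bar\theta=Cn\cL/\varepsilon$ and $R_1=\max\{4m\bar\theta,6/(\varepsilon r)\}$. Then
$\tau_bG_b$ is always $R_1$-Lipschitz, and $B(y_b,1/R_1)\subset X_b$ for $y\in\cY'$.

We have $1/\pi_j\le M$ and $|\nu|\le e^{O(\cL)}$, and Lemma \ref{local} below gives $A\succeq\mathrm{Id}/2$.
So $u$ is $R_2$-Lipschitz in the coordinates of $E$, for some $R_2=e^{O(\cL)}$ with $R_2\ge2$. Choose
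$w=1/(Cn\cL)$ such that
\begin{equation}\label{w}
w\,\big(1+n\log(R_2/w)\big)\le\eta .
\end{equation}

Finally, let $\delta=(Nn\cL)^{-C}$ and $I=\lceil10\log(N/\delta)\rceil$. Let $P=\mathrm{poly}$ bound
the number of evaluations of $G$ in a major update and the number of evaluations of $u$ in a minor
update. Set $p=1/P$. The constant in $\kappa$ is chosen last.

\section{Convergence analysis}\label{sec:conv}

The first two lemmas concern a single update.

\begin{lemma}\label{local}
Let $V,X,R$ be as in Section 3.1, let $\psi=\psi^V$, and suppose that $B(a,1/R)\subset X$.
\begin{itemize}
\item[(i)] We have $\psi\ge V$, and $\psi(a)\le V(a)+1+n\log R$.
\item[(ii)] With probability at least $1-\delta$, $\mathtt{Local}(V,X,a)$ stops after work polynomial
in $n$, $\log R$, and $\log(1/\delta)$, and its output has the following properties. The ellipsoid
$E=\{\|x-a\|_A\le1/10\}$ lies in the interior of $X$, and $A\succeq\mathrm{Id}/2$. For $x\in E$,
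\begin{gather}
\tfrac12A\preceq\nabla^2\psi(x)\preceq2A,\label{hess}\\
\tfrac14\|x-a\|_A^2-\eta\le\psi(x)-\psi(a)-\ip\nu{x-a}\le\|x-a\|_A^2+\eta.\label{taylor}
\end{gather}
The mean $z$ and covariance $\Sigma$ of $\mu_\nu$ satisfy $\|z-a\|_A\le\eta$ and
$\frac12A\preceq\Sigma^{-1}\preceq2A$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In \eqref{gibbs} we have $h(\mu)\le0$, so Jensen's inequality gives $\psi\ge V$. The uniform law
on $B(a,1/R)$ gives the upper bound.

(ii) Let $\nu^*=\nabla\psi(a)$. Apply (i), with $2R$ in place of $R$, at the point
$a+\nu^*/(2R|\nu^*|)$. Convexity gives $|\nu^*|/(2R)\le2+n\log(2R)$, that is, $|\nu^*|\le R_0-1$.

Consider a center $\nu$, and let $z$ and $\Sigma$ be the moments of $\mu_\nu$. By the tail bound in
(F2), truncation, and Hoeffding's inequality, polynomially many samples ensure with the required
probability that
\[
\|\hat z-z\|_{\Sigma^{-1}}\le\zeta^2,\qquad
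(1-\zeta^2)\Sigma\preceq\hat\Sigma\preceq(1+\zeta^2)\Sigma .
\]
Suppose that the procedure does not stop at $\nu$. Then $\|z-a\|_{\Sigma^{-1}}\ge\zeta/2$. Since
$z=\nabla\Lambda(\nu)$ and $a=\nabla\Lambda(\nu^*)$, (F1) shows that $t=\|\nu^*-\nu\|_\Sigma$ is at
least $\zeta/3$ and that
\[
\ip{\hat z-a}{\nu^*-\nu}\le-\frac{t^2}{1+t}+\zeta^2t\le-\frac{\zeta^2}{20}.
\]
As $|\hat z-a|\le2$, no point of $B(\nu^*,\zeta^2/40)$ is ever removed. So the ellipsoid method stops
after $O(n^2\log R_0)$ steps.

When it stops, $\|z-a\|_{\Sigma^{-1}}\le2\zeta$. Also $\nu=\nabla\psi(z)$ and
$\Sigma^{-1}=\nabla^2\psi(z)$. By (F1), the matrices $A$, $\Sigma^{-1}$, and $\nabla^2\psi(a)$ agree
within factors $1\pm O(\zeta)$, and $\|\nu-\nu^*\|_{A^{-1}}=O(\zeta)$. Applying (F1) at $a$ gives the
inclusion of $E$ and \eqref{hess}. Taylor's formula then gives \eqref{taylor}. Finally,
$\Sigma\preceq\mathrm{Id}$ because $X$ lies in a unit ball.
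\end{proof}

The next lemma shows that a few scenarios describe their block on the whole ellipsoid $E$.

\begin{lemma}\label{select}
With probability at least $0.99$, the pilot sets satisfy $|S_b|\le2pM_b+O(\cL)$ for all $b$ and have
the following property. In any major update, conditionally on the past and with probability
$1-O(\delta)$, we have $|J|\le\mathrm{poly}$ and
\begin{equation}\label{sandwich}
\|x-a\|_A^2-2\eta\ \le\ U(a)+u(x)-U(x)\ \le\ 2\|x-a\|_A^2+2\eta\qquad\text{for all }x\in E .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $|S_b|$ is Chernoff's inequality. If $\theta=0$, then \eqref{sandwich} follows from
\eqref{taylor}. So assume $\theta\ge1$, which implies $\tau\ge1$.

\textbf{a.} We first compare the pilot set with its whole block. Let $\Delta_0=C\sqrt n\cL$ and
$\alpha=1/(1+10\Delta_0)$. For $x,x'\in X$, put
\[
\Gamma_j(x,x')=\tau\big[\alpha f_j(x)+(1-\alpha)f_j(x')-f_j(\alpha x+(1-\alpha)x')\big]\ge0 .
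\]
For fixed numbers $\gamma_j\in[0,1]$, we have
$\E\exp(-\sum_{j\in S}\gamma_j)\le\exp(-\frac p2\sum_j\gamma_j)$. Hence
$\frac p2\sum_j\gamma_j\le\sum_{j\in S}\gamma_j+t$ with probability at least $1-e^{-t}$.

Apply this to $\gamma_j=\min(1,\Gamma_j(x,x'))$, for all blocks, all values of $\theta$, and all pairs
from a $(1/\tau)$-net of $X$. There are $e^{O(n\cL)}$ cases. Rounding a pair to the net changes the
$\Gamma_j$ by at most $2$ in total. So, with the stated probability,
\begin{equation}\label{transfer}
\sum_j\min\big(1,\Gamma_j(x,x')\big)\le\frac2p\Big(\sum_{j\in S}\Gamma_j(x,x')+O(n\cL)\Big)
\qquad\text{for all }x,x'\in X,
\end{equation}
in every block and phase. Because \eqref{transfer} is uniform, it applies to points that depend on
$S$. From now on we fix such pilot sets and assume the conclusions of Lemma \ref{local}(ii).

\textbf{b.} We show that $s_j$ bounds $D_j$ on $E$. Every $x\in E$ satisfies
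$\|x-z\|_{\Sigma^{-1}}\le1/4$. A convex function $\phi$ on $X$ is at least $\phi(x)$ on a halfspace
through $x$. Therefore (F2) gives
\begin{equation}\label{half}
\mu_\nu\{\phi\ge\phi(x)\}\ge1/10\qquad\text{for all }x\in E .
\end{equation}
Take $\phi=D_j$ and let $x$ maximize $D_j$ on $E$. With probability at least
$1-M(9/10)^I\ge1-\delta$, we obtain $0\le D_j\le s_j$ on $E$ for all $j\notin S$.

\textbf{c.} We show that $\bar s\le\mathrm{poly}$. Let $V$ be $\tau G-\ip\nu\cdot$ minus its minimum on
$X$, attained at $x_0$. Since $V((x+x_0)/2)\le V(x)/2$, we have
$\int_Xe^{-V/2}\le2^n\int_Xe^{-V}$. Thus $\mu_\nu\{V\ge t\}\le2^ne^{-t/2}$. Together with
\eqref{half}, this gives $V\le2n+5$ on $E$. Together with (F2), it shows that with probability at
least $1-\delta$ all trial points satisfy
\[
V(Y_i)=O(n+\cL),\qquad\|Y_i-a\|_A\le\Delta_0 .
\]
Define $Y_i^-$ by $a=\alpha Y_i+(1-\alpha)Y_i^-$. Then $Y_i^-\in E$, and
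\[
\sum_{j\in S}\Gamma_j(Y_i,Y_i^-)=\alpha V(Y_i)+(1-\alpha)V(Y_i^-)-V(a)=O(n+\cL).
\]
For $j\notin S$, we have
$\Gamma_j(Y_i,Y_i^-)=\alpha D_j(Y_i)+(1-\alpha)D_j(Y_i^-)\ge\alpha D_j(Y_i)$. So \eqref{transfer}
gives $\bar s\le2+O(In\cL/(\alpha p))\le\mathrm{poly}$.

\textbf{d.} We have $\sum_j\pi_j\le\kappa\bar s$, so $|J|\le\mathrm{poly}$ by Chernoff's inequality. For
fixed $x\in E$, the error
\[
\sum_{j\in J}D_j(x)/\pi_j-\sum_{j\notin S}D_j(x)
\]
is a sum of independent centered terms, of which only those with $\pi_j<1$ can be nonzero. By
\textbf{b}, they are bounded by $1/\kappa$ and have total variance at most $\bar s/\kappa$. By
Bernstein's inequality, the error exceeds $\eta/2$ in absolute value with probability at most
$2\exp(-c\eta^2\kappa/\bar s)$.

The error is $2\tau M$-Lipschitz in $x$. A net of $E$ with $e^{O(n\cL)}$ points and the choice of
$\kappa$ show that, with probability at least $1-\delta$, it is at most $\eta$ in absolute value on
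all of $E$. Combining this with \eqref{Psi}, \eqref{u}, and \eqref{taylor} gives \eqref{sandwich}.
\end{proof}

We call an update \emph{successful} if the conclusions of Lemmas \ref{local} and \ref{select} hold for
it. In the next two lemmas, all updates made so far are assumed successful. Lemma \ref{local}(i) and
\eqref{w} give
\begin{equation}\label{chi}
u\le w\chi\ \text{ on }E,\qquad w\chi(x)\le u(x)+\eta\ \text{ if }\|x-a\|_A\le1/20 .
\end{equation}
Step 4 maintains $\|a'-a\|_A<\rho$, so Lemma \ref{local} applies to every minor update. It gives
$E'\subset E$ and $A'\succeq50A$. We write
\[
\operatorname{gap}_\theta(y)=\Psi_\theta(y)-\min_{\cY'}\Psi_\theta .
\]

\begin{lemma}\label{count}
Suppose that a phase starts at a point $y$ with $\operatorname{gap}_\theta(y)\le\Delta$. Let $k_b$ and
$k_b'$ be the numbers of times that Step 4 of this phase orders a major or a minor update of block
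$b$, respectively. Then
\[
\sum_b\omega_b(k_b+wk_b')\le2(\Delta+1)/\rho^2 .
\]
\end{lemma}

\begin{proof}
Consider the potential
\[
\Pi=\theta f_0(y)+\sum_b\omega_b\Pi_b,\qquad \Pi_b=U_b(a_b)+w\chi_b(a_b')+wq_b(y_b).
\]
It differs from the objective of \eqref{master} by a term independent of $y$. The current $y$ is
always feasible for \eqref{master}, so Step 3 does not increase $\Pi$.

Apply \eqref{taylor} to $\chi_b$, and then use \eqref{chi} and \eqref{sandwich}. This gives
\begin{align}
\Pi_b&\ge U_b(a_b)+w\chi_b(y_b)+w\big(\|y_b-a_b'\|_{A_b'}^2-\eta\big),\label{p1}\\
\Pi_b&\ge U_b(y_b)+\|y_b-a_b\|_{A_b}^2-3\eta.\label{p2}
\end{align}
An update of block $b$ changes only the term $\Pi_b$. After a minor update, this term equals
$U_b(a_b)+w\chi_b(y_b)$. By \eqref{p1}, it has decreased by at least $w(\rho^2-\eta)\ge w\rho^2/2$.

After a major update, the new function $u$ vanishes at $y_b$. So \eqref{chi} gives
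$\Pi_b\le U_b(y_b)+\eta$. If the update is made in Step 4, then by \eqref{p2} the term has decreased
by at least $\rho^2-4\eta\ge\rho^2/2$.

Finally, $\Pi\le\Psi_\theta(y)+\eta$ after Step 2, while \eqref{p2} gives
$\Pi\ge\min_{\cY'}\Psi_\theta-3\eta$ at all times. The total decrease is therefore at most
$\Delta+4\eta$.
\end{proof}

\begin{lemma}\label{restart}
At the end of a phase, $\operatorname{gap}_\theta(y)\le1$ and $\operatorname{gap}_{\theta^+}(y)\le4$.
\end{lemma}

\begin{proof}
Every block has $\|y_b-a_b'\|_{A_b'}<\rho$, so the ellipsoidal constraints in \eqref{master} are
inactive. With $\lambda_b=w\nabla q_b(y_b)$, it follows that
\begin{equation}\label{stat}
y\ \text{ minimizes }\ \theta f_0(y')+\sum_b\omega_b\ip{\lambda_b}{y_b'}\ \text{ over }y'\in\cY'.
\end{equation}
Fix a block, omit its index, and write $\bar x=y_b$. Put
\[
\phi=\tau H+\psi^{\tau G}-\ip\lambda\cdot,\qquad
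\phi_\sigma=\sigma\tau H+\psi^{\sigma\tau G}-\sigma\ip\lambda\cdot .
\]
We will show that
\begin{equation}\label{goal}
\phi(\bar x)-\min\phi\le1,\qquad\phi_\sigma(\bar x)-\min\phi_\sigma\le4 .
\end{equation}
Summing these inequalities with weights $\omega_b$ and using \eqref{stat} gives
$\operatorname{gap}_\theta(y)\le1$ and $\operatorname{gap}_{\sigma\theta}(y)\le4$. This proves the lemma
for $\theta\ge1$. For $\theta=0$, (H1), (H2), and \eqref{gibbs} show that $\Psi_1-\Psi_0$ has
oscillation at most $3$. Hence $\operatorname{gap}_1(y)\le\operatorname{gap}_0(y)+3\le4$.

\textbf{a.} We remove the inner proximal term. Since $\lambda/w=\nu'+4A'(\bar x-a')$, we have
$\|\lambda/w-\nu'\|_{(A')^{-1}}\le4\rho$. By \eqref{taylor}, the convex function
\[
x\mapsto\chi(x)-\chi(a')-\ip{\lambda/w}{x-a'}
\]
is at most $1/2$ in absolute value on $E'$. It vanishes at $a'$ and is at least
$1/400-\eta-4\rho/10>0$ on the boundary of $E'$. So its global minimum is attained in $E'$, and
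$\bar x$ minimizes $w\chi-\ip\lambda\cdot$ within $w\le\eta$. Using \eqref{chi} and
\eqref{sandwich}, we obtain
\begin{equation}\label{near}
\phi(\bar x)\le\phi(x)+2\|x-a\|_A^2+6\eta\qquad\text{whenever }\|x-a\|_A\le1/20 .
\end{equation}

\textbf{b.} We remove the outer proximal term. Note that $\|\bar x-a\|_A\le2\rho$. Let $x^*$ minimize
$\phi$, and suppose that $\|x^*-\bar x\|_A\ge1/25$. Let $x_s$ be the point of the segment
$[\bar x,x^*]$ at $A$-distance $s$ from $\bar x$. For $0\le s\le1/25$, the function
$s\mapsto\phi(x_s)$ is nonincreasing, and it is $\frac12$-strongly convex by \eqref{hess}. Its slope
at $s$ is thus at most $-(1/25-s)/2$. Hence
\[
\phi(\bar x)-\phi(x_\rho)\ge\tfrac12\rho\big(\tfrac1{25}-\rho\big)=19.5\,\rho^2 .
\]
But \eqref{near} bounds the left side by $18\rho^2+6\eta<19\rho^2$. This contradiction shows that
$\|x^*-\bar x\|_A<1/25$. We may therefore take $x=x^*$ in \eqref{near}, which gives the first
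inequality of \eqref{goal}.

\textbf{c.} We compare two entropies. Let $\bar\mu$ and $\mu^*$ attain the minimum in \eqref{gibbs},
for the function $\tau G$, at $\bar x$ and $x^*$. Let $x$ move along $[\bar x,x^*]\subset E$, and
write now $\nu=\nabla\psi^{\tau G}(x)$ and $V_\nu=\tau G-\ip\nu\cdot$. Differentiating the identity
$h(\mu_\nu)=\Lambda(\nu)+\E_{\mu_\nu}V_\nu$ along this path gives the derivative
$\operatorname{Cov}(V_\nu(Y),\ip{\dot\nu}Y)$, where $Y\sim\mu_\nu$. The first variable has variance at
most $n$, by (F3). The second has variance
$\dot x^\top\nabla^2\psi^{\tau G}(x)\dot x\le2\|\dot x\|_A^2$. Therefore
\begin{equation}\label{ent}
|h(\bar\mu)-h(\mu^*)|\le\sqrt{2n}/25\le\sqrt n .
\end{equation}

\textbf{d.} We increase the parameter. Testing \eqref{gibbs} with $\bar\mu$ gives
\begin{equation}\label{up}
\phi_\sigma(\bar x)\le\sigma\phi(\bar x)+(\sigma-1)h(\bar\mu).
\end{equation}
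By optimality of $x^*$, there is an affine function $\ell\le\tau H$ that is exact at $x^*$ and has
slope $\lambda-\nabla\psi^{\tau G}(x^*)$. Let
\[
V=\tau G+\ell-\ip\lambda\cdot,\qquad Z(s)=\int_Xe^{-sV}.
\]
Then $\mu^*$ has density $e^{-V}/Z(1)$. By conjugacy, $\phi(x^*)=-\log Z(1)$ and
$\min\phi_\sigma\ge-\log Z(\sigma)$. Moreover,
\[
(\log Z)'(1)=-\E_{\mu^*}V=\log Z(1)-h(\mu^*),
\]
and (F3) gives $(\log Z)''(s)\le n/s^2$. Since $n(\sigma-1)^2=1$, Taylor's formula yields
\[
\min\phi_\sigma\ge\sigma\phi(x^*)+(\sigma-1)h(\mu^*)-\tfrac12 .
\]
Subtract this from \eqref{up} and use \eqref{ent}. We get
$\phi_\sigma(\bar x)-\min\phi_\sigma\le\sigma+1+\frac12\le4$.
\end{proof}

\begin{theorem}\label{upper}
Under (H1) and (H2), the following holds with probability at least $9/10$. The algorithm returns an
$\varepsilon$-optimal solution of \eqref{pb} after at most
\begin{equation}\label{bound}
C\,N\sqrt n\,\log(n\cL/\varepsilon)\,\log(Nn\cL)\ +\ m\,(n\cL)^C
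\end{equation}
calls. It solves at most $m(n\cL)^C$ master problems \eqref{master}. Its remaining work, counted in
real arithmetic operations and membership tests for the sets $X_b$, is polynomial in $N$, $n$, and
$\cL$.
\end{theorem}

\begin{proof}
Suppose first that the pilot sets are as in Lemma \ref{select} and that all updates are successful.
There are $O(\sqrt n\log\bar\theta)=O(\sqrt n\log(n\cL/\varepsilon))$ phases. The phase $\theta=0$ makes
no calls and starts with a gap $O(n\cL)$, by Lemma \ref{local}(i). Every other phase starts with a gap
of at most $4$, by Lemma \ref{restart}.

Recall that $\omega_b\ge M_b/(2N)$ and $\omega_b\ge1/(2m)$. In each phase with $\theta\ge1$, Lemma
\ref{count} therefore gives
\[
\sum_b(1+k_b)M_b=O(N),\qquad\sum_b(1+k_b+k_b')=O(m/w).
\]
A minor update takes at most $P|J|\le\mathrm{poly}$ calls. A major update takes at most
\[
(I+1)M_b+P|S_b|+P|J|\le(I+3)M_b+\mathrm{poly}
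\]
calls. So a phase costs $O(NI)+m\,\mathrm{poly}$, which proves \eqref{bound}. Every master problem is
preceded by at least one update, and the other bounds on the work follow.

By Lemma \ref{local}(i), we have $\theta F\le\Psi_\theta\le\theta F+1+n\log R_1$ on $\cY'$. The
oscillation of $F$ on $\cY$ is at most $3$, so convexity gives
$\min_{\cY'}F\le F^*+\varepsilon/2$. By Lemma \ref{restart} and the choice of $\bar\theta$, the
output satisfies
\[
F(y)\le F^*+\frac\varepsilon2+\frac{2+n\log R_1}{\bar\theta}\le F^*+\varepsilon .
\]

The counts above remain valid up to the first unsuccessful update. They bound the number of updates
before it by $m(n\cL)^{O(1)}$, with an exponent that does not depend on $\delta$. Each update fails
with conditional probability $O(\delta)$. The choice of $\delta$ and a union bound complete the proof.
\end{proof}

\begin{remark}
The proof uses the tree only through the convexity of $\cY$ and $f_0$. This is why the depth does not
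appear in \eqref{bound}. Between major updates, a block stores one aggregated cut and
$\mathrm{poly}$ individual cuts, however many scenarios it has.
\end{remark}

\section{A lower bound}\label{sec:low}

An algorithm in this section may be randomized and may do any computation between calls. It learns
about the functions $f_{bj}$ only through calls.

\begin{theorem}\label{lower}
Let $m,M\ge1$, $N=mM$, and $n\ge C\log(2Mn)$. Consider an algorithm that makes at most
\begin{equation}\label{lb}
c\,N\min\bigg\{\sqrt{\frac n{\log(Mn)}}\,\log\frac1\varepsilon,\ \frac n{\log(Mn)}\bigg\}
\end{equation}
calls. In each of the following classes there is an instance, satisfying (H1) and (H2) with
$r\ge1/10$, on which its output is $\varepsilon$-optimal with probability at most $1/25$.
\begin{itemize}
\item[(i)] For $\varepsilon\le(Mn)^{-7}$: problems \eqref{pb} with $f_0=0$ and $M_b=M$, in which each
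$f_{bj}$ is the value function of a linear program of size polynomial in $n$.
\item[(ii)] For $\varepsilon\le(Nn)^{-14}$: multistage linear programs with $n+2$ state variables and
stagewise independent data. Stage $T$ has $M$ realizations, and stages $2,\dots,T-1$ have any
prescribed numbers $m_2,\dots,m_{T-1}$ of realizations with product $m$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{a.} We construct one block. Let
\[
\beta=\sqrt{\frac{32\log(Mn)}n},\qquad
K=\Big\lfloor\min\Big\{\frac{\log(1/\varepsilon)}{16\beta},\ \frac1{16\beta^2}\Big\}\Big\rfloor .
\]
For $C$ large, we have $\beta\le1/16$ and $100\le K\le n/500$. Let $q\in(0,1)$ solve
$q+1/q=2+16\beta^2$. Then $q\ge e^{-4\beta}$ and $1-q=4\beta\sqrt q\in[3\beta,4\beta]$. In particular,
$q^{2K}\ge\sqrt\varepsilon$.

Fix a polytope $\cG$ with $B(0,1/2)\subset\cG\subset B(0,1)$ that is a projection of a polyhedron
with $O(n)$ variables and constraints (Ben-Tal and Nemirovski 2001). Take $X=\cG$. Draw uniformly
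random orthonormal vectors $e_1,\dots,e_K$. Independently, draw independent uniform indices
$j_0,\dots,j_{K-1}$ in $\{1,\dots,M\}$. Define the affine functions of $x$
\[
\xi_i=\ip x{e_i},\qquad t_i=1-\sum_{k\le i}\xi_k,\qquad d_i=t_i-qt_{i-1},\qquad
\ell_i=\frac{d_{i+1}-d_i/q}{16\beta},
\]
with $t_0=1$ and $d_0=0$. The function $\ell_i$ is defined for $0\le i<K$ and involves only
$e_1,\dots,e_{i+1}$. For $i\ge1$,
\begin{equation}\label{link}
\ell_i=-\beta t_{i-1}+\beta\xi_i+\frac{\xi_i-\xi_{i+1}}{16\beta}.
\end{equation}
For $1\le l\le K$, let
\[
\Phi_l(x)=\max\big\{\ip gx:\ g\in\cG,\ |\ip g{e_i}|\le\beta\text{ for }i\le l\big\}-\beta .
\]
Let $g_l(x)$ be the maximizer of least norm, and let $\Phi=\Phi_K$. The functions of the block are
$\varphi_j/N$, where
\[
\varphi_j=\beta\max\Big\{0,\ \Phi,\ \max_{i:\,j_i=j}\ell_i\Big\}.
\]
Each $\varphi_j$ is $1$-Lipschitz. By duality, it is the value function of a linear program of
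polynomial size with $x$ in the right-hand side. The oracle uses the first active term in the order
$0,\Phi,\ell_0,\ell_1,\dots$. For $\Phi$ it uses the subgradient $g_k(x)$, where $k$ is the least index
for which $g_k(x)$ satisfies all $K$ constraints.

The point $x^*=\sum_i(1-q)q^{i-1}e_i$ has norm at most $\sqrt{1-q}\le1/2$. At this point all $\ell_i$
vanish and $\Phi\le0$. So all $\varphi_j$ vanish at $x^*\in\cG$.

\textbf{b.} We show that $\Phi$ hides the later functions $\ell_i$. Let $P_l$ be the projection onto
the orthogonal complement of $e_1,\dots,e_l$. The vector
$g=\beta\sum_{i\le l}e_i+P_lx/(4|P_lx|)$, with the last term omitted if $P_lx=0$, has norm at most
$1/2$. Hence
\begin{equation}\label{wall}
\Phi_l(x)\ge-\beta t_l+\tfrac14|P_lx| .
\end{equation}
Call $x$ \emph{$l$-generic} if, for all $i>l$ and $k\le l$,
\[
|\xi_i|\le\beta|P_{i-1}x|\qquad\text{and}\qquad|\ip{g_k(x)}{e_i}|\le\beta .
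\]
For such $x$, we have $\Phi_l(x)=\Phi_{l+1}(x)=\dots=\Phi(x)$, and the chosen subgradient of $\Phi$ is
determined by $e_1,\dots,e_l$. For $i>l$, \eqref{link} and \eqref{wall} give
\[
\ell_i(x)\le-\beta t_{i-1}+\big(\beta^2+\tfrac18\big)|P_{i-1}x|\le\Phi_{i-1}(x)=\Phi(x).
\]

\textbf{c.} We show that a point $x$ that is $l$-generic for some $l<K$ is not nearly optimal. Let
$\vartheta=\max_j\varphi_j(x)/\beta$. Since $\ell_i(x)\le\vartheta$, the sequence $q^id_i$ increases by
at most $\vartheta$ at each step. Thus
\[
q^Kd_K\le K\vartheta,\qquad q^id_i\ge q^Kd_K-K\vartheta .
\]
By genericity and \eqref{wall}, $\vartheta\ge-\beta t_{K-1}+|\xi_K|/(4\beta)$. So
$t_{K-1}\ge-\vartheta/\beta$, and
\[
d_K=(1-q)t_{K-1}-\xi_K\ge(1-q-4\beta^2)\,t_{K-1}-\vartheta .
\]
The coefficient of $t_{K-1}$ on the right lies in $[\beta,4\beta]$. It follows that
$d_K\ge-5\vartheta$ and $t_{K-1}\le(K+1)\vartheta q^{-K}/\beta$. The first of these bounds gives
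$d_i\ge-(K+5)\vartheta q^{-K}$ for all $i$, and hence
\[
t_{K-1}=q^{K-1}+\sum_{i=1}^{K-1}q^{K-1-i}d_i\ge q^K-K(K+5)\vartheta q^{-K}.
\]
Comparing the two bounds on $t_{K-1}$ gives $q^{2K}\le n^2\vartheta$. Therefore
\begin{equation}\label{unsolved}
\sum_j\varphi_j(x)\ge\beta\sqrt\varepsilon/n^2 .
\end{equation}

\textbf{d.} Consider a deterministic algorithm that makes at most $Q=MK/16$ calls to the block. We
simulate the oracle with a level $l$, initially $1$. A call $(j,x)$ is answered with $\Phi_l$ in place
of $\Phi$, using only the functions $\ell_i$ with $i\le l$. If $j=j_l$, the level then increases by
one. The simulation stops if the level reaches $K$. By \textbf{b}, the simulated answer is the true
one whenever $x$ is $l$-generic.

In the simulation, as long as the level is below $i$, the history is determined by
$e_1,\dots,e_{i-1}$ and the indices $j_k$. Given these, $e_i$ is uniform on the unit sphere of a
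subspace of dimension at least $n/2$. So each inequality in the definition of genericity fails with
probability at most $2e^{-n\beta^2/4}=2(Mn)^{-8}$. There are at most $(Mn)^4$ such inequalities for
all calls and the output together.

When level $l$ is reached, $j_l$ is uniform and independent of the history. With conditional
probability at least $1/2$, the next level is not reached in fewer than $M/2$ calls. To reach level
$K$ within $Q$ calls, this can happen for at most $K/8$ of the $K-1$ levels. By Hoeffding's
inequality, that event has probability at most $e^{-K/4}$.

Consequently, with probability at least $0.99$, the simulation agrees with the real run and the
output satisfies \eqref{unsolved}.

\textbf{e.} We prove (i). Take $m$ independent blocks and $\cY=\cG^m$, so that $F^*=0$. For $c$ small,
\eqref{lb} is at most $mQ/2$. So at least $m/2$ blocks receive at most $Q$ calls.

Fix a block, and condition on the other blocks and on the random choices of the algorithm. By
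\textbf{d}, the probability that this block receives at most $Q$ calls and its output violates
\eqref{unsolved} is at most $0.01$. By Markov's inequality, with probability at least $24/25$ there
are at most $m/4$ such blocks. In that case \eqref{unsolved} holds in at least $m/4$ blocks, and
\[
F(y)\ge\frac{\beta\sqrt\varepsilon}{4Mn^2}>\varepsilon .
\]
Averaging over the instances proves (i).

\textbf{f.} We prove (ii) by recording the history in two more state variables $z_t\in\R^2$. Let
$z_1=(1,0)$. For $2\le t\le T-1$, obtain $z_t$ by rotating $z_{t-1}$ through the angle
$2\pi k_t/(m_2\cdots m_t)$, where the $k_t$ are independent and uniform on $\{0,\dots,m_t-1\}$. At the
nodes of stage $T-1$, the values $\bar z_1,\dots,\bar z_m$ of $z_{T-1}$ are the vertices of a regular
$m$-gon. At that stage we choose $x\in\cG$ freely. The last stage draws an independent uniform index
$j$ and has the cost
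\[
\mathfrak Q_j(x,z)=\max\Big\{0,\ \max_b\big[\varphi_{bj}(x)-8m^2(1-\ip z{\bar z_b})\big]\Big\},
\qquad(x,z)\in\cG\times[-2,2]^2 .
\]
This is a stagewise independent linear program.

We have $0\le\varphi_{bj}\le2$ on $\cG$, and $1-\ip{\bar z_b}{\bar z_{b'}}\ge8/m^2$ for $b\ne b'$. So
$\mathfrak Q_j(x,\bar z_b)=\varphi_{bj}(x)$, and the optimization problem is the one in (i).

A call to $\mathfrak Q_j$ can be answered with at most two calls to the blocks. This is clear if
$m\le2$. If $|z|\le1/2$, all the brackets are negative. If $m\ge3$ and $|z|>1/2$, only the two
vertices closest in angle to $z$ can attain the inner maximum, because
$\cos(\pi/m)-\cos(2\pi/m)\ge6/m^2$.

Dividing the states by $5$ and the costs by $45m^2$ gives (H1) and (H2) with $r=1/10$. Since
$45m^2\varepsilon\le\sqrt\varepsilon\le(Mn)^{-7}$, part (i) with accuracy $\sqrt\varepsilon$ proves (ii).
\end{proof}

\begin{remark}
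Suppose that $r\ge1/10$, that all blocks have $M\ge(n\cL)^C$ scenarios, and that
\[
\exp\big(-\sqrt{n/\log(Mn)}\big)\le\varepsilon\le(Mn)^{-7}.
\]
Then \eqref{bound} and \eqref{lb} differ by a factor $O(\log^{3/2}N)$.
\end{remark}

\section{Conclusion}

For convex multistage programs with Lipschitz recourse and a sufficiently wide last stage, about
$\sqrt n\log(1/\varepsilon)$ subproblems per scenario suffice, up to logarithmic factors and for any
number of stages. In the range of accuracies given above, no method that accesses the scenarios only
through their cuts can do substantially better. The result concerns the number of subproblems. The
additive term in \eqref{bound} is large, the master problems are assumed to be solved exactly, and we
make no claim about practical running times. It remains to determine the complexity for trees with
moderate branching.

\end{document}
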